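# Signal cancellation in the prewhitened periodogram of Hilbert space valued time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** To test a functional time series for a periodic component of unknown period, one fits a functional autoregression, prewhitens the data, and compares the maximum of the periodogram with a Gumbel quantile. We ask what the fitted filter does to the periodic component. In infinite dimension it can remove it: a fixed signal of any amplitude can leave the statistic asymptotically unchanged, so that the power tends to the level. This happens only if the Fourier coefficients of the signal are linearly independent modulo the Cameron–Martin space of the noise. For the ridge estimator we locate the transition between detection and cancellation, including the constant. Within a broad range of ridge parameters $\alpha_n$, the test is consistent against all periodic signals if and only if $\liminf\alpha_n\sqrt{n/\log n}>0$. For the principal component estimator, the test is inconsistent against a generic periodic signal under every tuning in that range. A leverage check restores consistency, uniformly over the signals of a given period.

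**Keywords:** periodogram, hidden periodicities, functional autoregression, prewhitening, Cameron–Martin space, regularization.

**MSC2020:** 62M15, 62M10, 62R10, 62G10.

## 1 Introduction

The largest periodogram ordinate has served as a test for hidden periodicity since Fisher [9]. Its Gumbel limit was extended to non-Gaussian noise by Davis and Mikosch [6] and to a large class of stationary processes by Lin and Liu [12]. For functional time series, Hörmann, Kokoszka and Nisol [11] treat a known period, and Sagawa, Liu and Patilea [16] propose an information criterion. Cerovecki, Characiejus and Hörmann [4] prove the Gumbel limit in a separable Hilbert space and derive from it a test for an unknown period. The power of that test is the subject of this paper.

We first fix the notation. Let $H_0$ be a real, separable, infinite dimensional Hilbert space with complexification $H$, and let $(x\otimes y)z=\langle z,y\rangle x$. For operators, $\|\cdot\|$ is the operator norm. The observations are
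$$Y_t=s(t)+X_t,\qquad X_t=\rho X_{t-1}+\varepsilon_t,\qquad t=1,\dots,n.$$
Here the $\varepsilon_t$ are iid centered elements of $H_0$, and $\{X_t\}$ is stationary. The signal $s$ belongs, for some unknown $d\ge2$, to the space $\mathcal P_d$ of $d$-periodic maps $\mathbb Z\to H_0$ with zero mean. This is a Hilbert space with $\|s\|^2=d^{-1}\sum_{t=1}^d\|s(t)\|^2$.

We write $\mathcal Y_n(\omega)=n^{-1/2}\sum_{t=1}^nY_te^{-\mathrm it\omega}$ and define $\mathcal X_n$ and $\mathcal E_n$ from $X_t$ and $\varepsilon_t$ in the same way. Let $\omega_j=2\pi j/n$ for $1\le j\le q=\lfloor n/2\rfloor$. Given an estimator $\hat\rho$, put $\hat\varepsilon_t=Y_t-\hat\rho Y_{t-1}$, and let $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ be the eigenvalues of $(n-1)^{-1}\sum_{t=2}^n\hat\varepsilon_t\otimes\hat\varepsilon_t$. The statistic of [4] is
$$T_n=\frac{\hat M_n}{\hat\lambda_1}-\log q+\sum_{k=2}^{a_n}\log\Bigl\{\Bigl(1-\frac{\hat\lambda_k}{\hat\lambda_1}\Bigr)\vee\frac1n\Bigr\},\qquad \hat M_n=\max_{1\le j\le q}\|(I-e^{-\mathrm i\omega_j}\hat\rho)\mathcal Y_n(\omega_j)\|^2,$$
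where $a_n\to\infty$ and $a_n\le\sqrt n$. To exclude trivial losses of power, we have included the frequency $\pi$ for even $n$ and kept the logarithms finite. We set $T_n=\infty$ if $\hat\lambda_1=0$.

Theorem 7 of [4] gives the Gumbel limit of $T_n$ for $s=0$ when $\|\hat\rho-\rho\|=o_P(1/a_n)$ and $a_n\ge\log n$. Theorem 8 of [4] derives consistency from the hypothesis that, under the alternative, $\hat\rho$ converges to an operator of norm less than one. The behavior of $\hat\rho$ under the alternative is not studied there.

There is reason to study it. If $a$ and $b$ are linearly independent curves, the wave $a\cos\theta t+b\sin\theta t$ is itself a noiseless autoregression of order one. A filter fitted to the data may learn to predict the wave and subtract it. Can the subtraction be so accurate that the test sees nothing?

That a signal can contaminate the estimate of the noise is classical; see Hannan [10], Chiu [5] and Sulis, Mary and Bigot [17]. Related effects are signal cancellation in adaptive filters (Widrow et al. [19]) and nonmonotonic or deficient power of autocorrelation robust tests (Vogelsang [18], Preinerstorfer [15]). In a fixed finite dimension with nondegenerate noise, however, a fitted autoregression leaves a positive fraction of a fixed signal, and hence a peak of order $n$. In infinite dimension, linear functionals can separate signal from noise almost perfectly, as Delaigle and Hall [7] observed for classification. Here this works against the test.

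Our main results describe when. Theorem 2 identifies the signals that the filter learns. They form a generic set, and the hypothesis of [4, Theorem 8] fails for all of them. Theorems 3 and 4 give sharp thresholds for the ridge estimator. Theorem 5 shows that the principal component estimator, the one used in [4], has no safe tuning in the range we consider. Theorem 6 provides a repair.

Existing theory for these estimators, for instance [1, 2, 13], concerns stationary data. Our proofs compare sample and population covariances in relative terms, using the effective dimension as in Caponnetto and De Vito [3]. We apply the comparison to the noise augmented by the sinusoids, which makes it independent of the signal.

Section 2 contains the main results and Section 3 the modified test. Section 4 concludes. The proofs are in Section 5, and the moment bounds they need are in the Appendix.

## 2 Main results

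Let $\Sigma=\operatorname{Var}(\varepsilon_0)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. Let $\Gamma=\operatorname{Var}(X_0)$ have eigenvalues $\gamma_1\ge\gamma_2\ge\dots$ and orthonormal eigenvectors $v_k\in H_0$. We compare $T_n$ with a statistic that depends on the innovations alone:
$$T_n^0=\lambda_1^{-1}\max_{1\le j\le q}\|\mathcal E_n(\omega_j)\|^2-\log q+\sum_{k\ge2}\log(1-\lambda_k/\lambda_1).$$

**Assumption 1.** For some constant $C$:

(i) $\|\rho\|<1$, $E\|\varepsilon_0\|^2<\infty$, $\Sigma$ is injective and $\Gamma\le C\Sigma$;

(ii) $E\langle\varepsilon_0,v\rangle^4\le C\langle\Sigma v,v\rangle^2$ for all $v\in H_0$;

(iii) $\lambda_1>\lambda_2$, and $T_n^0$ converges in distribution to the standard Gumbel law $\mathcal G$.

The bound $\Gamma\le C\Sigma$ says that no linear functional of the noise is almost perfectly predictable. It holds if $\rho$ commutes with $\Sigma$, or if $\rho=\Sigma^{1/2}K$ with $K$ bounded. Part (iii) is the conclusion of [4, Theorem 4]. By [4, Example 2] it holds, for instance, for Gaussian innovations with $\lambda_k=k^{-\nu}$, $\nu>1$.

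Put $\hat\Gamma=n^{-1}\sum_{t=1}^nY_t\otimes Y_t$ and $\hat\Delta=n^{-1}\sum_{t=1}^{n-1}Y_{t+1}\otimes Y_t$. We consider two estimators.

* The *ridge estimator* is $\hat\rho=\hat\Delta(\hat\Gamma+\alpha_n)^{-1}$. For it we set $\hat\alpha_n=\alpha_n$.
* The *principal component estimator* of Bosq [1] is $\hat\rho=\hat\Pi\hat\Delta\hat\Gamma^{-1}\hat\Pi$, where $\hat\Pi$ is the spectral projection of $\hat\Gamma$ for $[\hat\alpha_n,\infty)$. The cut-off $\hat\alpha_n$ is either a given number $\alpha_n$ or the $k_n$-th eigenvalue of $\hat\Gamma$. In the second case we set $\alpha_n=\gamma_{k_n}$ and assume $\inf_k\gamma_{k+1}/\gamma_k>0$.

**Assumption 2.** The sequence $\alpha_n>0$ is deterministic and tends to zero. The effective dimension $N_n=\sum_k\gamma_k/(\gamma_k+\alpha_n)$ satisfies
$$\alpha_nN_n\log^2n\to0\qquad\text{and}\qquad n^{-1/2}N_n\log^3n\to0.$$

If $\gamma_k\asymp k^{-\nu}$, this allows $\alpha_n=n^{-a}$ with $0<a<\nu/2$, and any $k_n$ with $(\log n)^{2/(\nu-1)}\ll k_n\ll\sqrt n/\log^3n$. Both assumptions are in force throughout. They suffice for the test to have the correct level.

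**Theorem 1.** *If $s=0$, then $T_n-T_n^0\xrightarrow{P}0$ for either estimator. Hence $T_n\xrightarrow{d}\mathcal G$.*

Unlike [4, Theorem 7], this does not require consistency of $\hat\rho$. It covers $\rho=I/2$, for which every finite rank estimator has $\|\hat\rho-\rho\|\ge1/2$.

We call a signal $s\ne0$ *cancelled* if $T_n-T_n^0\xrightarrow{P}0$ still holds in its presence. The power against a cancelled signal tends to the level, whatever the level is.

### 2.1 Singular signals

Write $s(t)=\sum_{\theta\in\Theta}s_\theta e^{\mathrm i\theta t}$, where $\Theta$ is the set of frequencies $2\pi l/d$, $0<l<d$, whose coefficient $s_\theta\in H$ is nonzero. On $\mathbb C^\Theta$ define
$$Sz=\sum_{\theta\in\Theta}z_\theta s_\theta,\qquad R=\operatorname{diag}(e^{\mathrm i\theta}),\qquad B=SR-\rho S,\qquad u_t=(e^{\mathrm i\theta t})_{\theta\in\Theta}.$$
Then $s(t)=Su_t$, and the true filter turns the signal into $s(t+1)-\rho s(t)=Bu_t$. The effect of estimating the filter is described by
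$$G(\alpha)=S^*(\Gamma+\alpha)^{-1}S,\qquad D(\alpha)=(I+G(\alpha))^{-1},\qquad\delta(\alpha)=\|D(\alpha)\|.$$

We call $s\ne0$ *singular* if no nontrivial linear combination of the $s_\theta$ lies in the Cameron–Martin space $\operatorname{ran}\Gamma^{1/2}$. We will see that this is equivalent to $\delta(\alpha)\to0$ as $\alpha\to0$.

**Theorem 2.** *Fix $s\ne0$ and use either estimator.*

(a) *If $s$ is not singular, then $P(\hat M_n\ge cn)\to1$ for some $c>0$, and $T_n\xrightarrow{P}\infty$.*

(b) *If $s$ is singular, then $\hat\rho s_\theta\xrightarrow{P}e^{\mathrm i\theta}s_\theta$ for all $\theta\in\Theta$, and $\hat M_n=O_P(n\delta(\alpha_n)^2+\log n)$. If $\delta(\alpha_n)=o(\sqrt{\log n/n})$, then $s$ is cancelled.*

(c) *The singular signals contain a dense $G_\delta$ subset of $\mathcal P_d$.*

The condition for cancellation in (b) is unchanged when $s$ is multiplied by a nonzero constant. For Gaussian noise, a singular signal makes the laws of $Y_t$ and $X_t$ mutually singular, by the Cameron–Martin theorem. The signals at risk are therefore ones that a single observation would reveal if they were known.

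### 2.2 The ridge estimator

To first order, the ridge filter leaves the signal $BD(\alpha_n)u_t$. Its largest periodogram ordinate is
$$\Lambda_n=\max_{1\le j\le q}\Bigl\|n^{-1/2}\sum_{t=1}^nBD(\alpha_n)u_te^{-\mathrm it\omega_j}\Bigr\|^2.$$

**Theorem 3.** *Use the ridge estimator. Let $s$ be singular and let $B$ be injective. Then $\Lambda_n\asymp n\delta(\alpha_n)^2$. If $\limsup\Lambda_n/\log n<\lambda_1$, then $s$ is cancelled. If $\liminf\Lambda_n/\log n>\lambda_1$, then $T_n\xrightarrow{P}\infty$.*

For a singular signal, $B$ is injective whenever $\rho$ is a multiple of the identity or maps $H$ into $\operatorname{ran}\Gamma^{1/2}$. The next theorem needs no such condition, and its threshold does not depend on the noise.

**Theorem 4.** *With the ridge estimator, $T_n\xrightarrow{P}\infty$ for every nonzero periodic signal if and only if*
$$\liminf_{n\to\infty}\alpha_n\sqrt{n/\log n}>0.\tag{2.1}$$
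*If $\alpha_n\sqrt{n/\log n}\to0$ along a subsequence, then for each $d\ge2$ the signals cancelled along that subsequence are dense in $\mathcal P_d$.*

### 2.3 The principal component estimator

One might expect (2.1) to protect the principal component estimator too. It does not.

**Theorem 5.** *Use the principal component estimator with any tuning that satisfies Assumption 2, and let $d\ge2$. There is a dense $G_\delta$ subset of $\mathcal P_d$ each of whose elements is cancelled along some subsequence. For these signals and every $x\in\mathbb R$,*
$$\liminf_{n\to\infty}P(T_n>x)\le1-\exp(-e^{-x}).$$

The two estimators differ for a simple reason. Ridge regression shrinks even the leading directions by a relative amount of order $\alpha_n$, so at least that much of a fixed signal survives. A spectral cut-off does not shrink the directions it retains.

**Example 1.** Let $s(t)=a\cos\theta t+b\sin\theta t$ with $\theta=2\pi/d$ and $d\ge3$. This signal is singular exactly when $a$ and $b$ are linearly independent modulo $\operatorname{ran}\Gamma^{1/2}$. A standing wave, with $b=0$, is never singular. The signals simulated in [4] are standing waves, so the good power reported there agrees with Theorem 2(a).

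**Example 2.** Let $H_0=L^2[0,1]$ with the real trigonometric basis $\{v_k\}$. Let the noise be iid Gaussian with $\gamma_k=k^{-\nu}$, $\nu>2$. Let $s$ be any nonzero multiple of the moving pulse
$$s(t)(x)=\mathbf 1\{x\in[t/d,(t+1)/d)\bmod1\}-1/d.$$
Then $\delta(\alpha)\asymp\alpha^{1-1/\nu}$. Put $k_n^*=(n/\log n)^{1/(2\nu-2)}$. With $k_n$ principal components, the pulse is detected if $k_n/k_n^*\to0$ and cancelled if $k_n/k_n^*\to\infty$.

For $\nu=4$ and $k_n=\lfloor n^{3/16}\rfloor$ the pulse is cancelled. With the same tuning, $\|\hat\rho-\rho\|=O_P(n^{-1/32})$ under the null hypothesis, so [4, Theorem 7] applies with $a_n=\lceil\log n\rceil$. These claims are verified in Section 5.1.

## 3 Detecting cancelled signals

A cancelled signal leaves a trace, because its sinusoids have high leverage in the regression on the lagged data. Define
$$h_n=\max_{1\le j\le q}\frac1n\bigl\langle(\hat\Gamma+\hat\alpha_n)^{-1}\mathcal Y_n(\omega_j),\mathcal Y_n(\omega_j)\bigr\rangle$$
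and reject the null hypothesis on the event
$$\mathcal R_n(x)=\{T_n>x\}\cup\{h_n>n^{-1/2}\}.$$
Adding a rejection region that is negligible under the null hypothesis is the power enhancement principle of Fan, Liao and Yao [8]. This particular region is large enough to cover every case of cancellation.

Our benchmark is the oracle statistic $T_n^*$, which uses the true $\rho$ and $\Sigma$. It is obtained from $T_n^0$ by replacing $\mathcal E_n(\omega_j)$ with $(I-e^{-\mathrm i\omega_j}\rho)\mathcal Y_n(\omega_j)$.

**Theorem 6.** *Use either estimator, and fix $d\ge2$ and $x\in\mathbb R$.*

(a) *If $s=0$, then $P(\mathcal R_n(x))\to1-\exp(-e^{-x})$.*

(b) *For any sequence $s_n\in\mathcal P_d$ with $n\|s_n\|^2/\log n\to\infty$, we have $P(\mathcal R_n(x))\to1$.*

(c) *Suppose in addition that*
$$\sqrt{\alpha_n}\bigl(\|\rho(\Gamma+\alpha_n)^{-1/2}\|+\|(\Gamma+\alpha_n)^{-1/2}\rho\|\bigr)\log n\to0.\tag{3.1}$$
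*Then for every $\zeta>0$,*
$$\sup_{s\in\mathcal P_d}P\bigl(\{T_n^*>x+\zeta\}\setminus\mathcal R_n(x)\bigr)\to0.$$

Condition (3.1) controls the regularization bias. It holds if $\rho=\Gamma^bK\Gamma^b$ with $K$ bounded, $0<b\le1/2$ and $\alpha_n^b\log n\to0$. Under this condition the modified test asymptotically rejects whenever the oracle does. It uses neither $d$ nor an additional tuning parameter.

## 4 Conclusion

Prewhitening with a fitted functional autoregression gives the correct level even when the autoregressive operator cannot be estimated consistently. Its cost appears under the alternative, where the filter learns every singular signal. Ridge regularization of order at least $\sqrt{\log n/n}$ is necessary and sufficient to keep all fixed signals visible. A spectral cut-off gives no such guarantee, and we recommend reporting $h_n$ together with $T_n$.

Our results are asymptotic and assume a deterministic $\alpha_n$ or $k_n$. They do not cover cross-validation, rules that retain a fixed percentage of the variance, or autoregressions of higher order.

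## 5 Proofs and auxiliary lemmas

We drop the index $n$ from $\alpha_n$, $\hat\alpha_n$ and $N_n$. We write $G$, $D$, $\delta$ for the values at $\alpha$, and put $W=(\Gamma+\alpha)^{-1/2}$. Euclidean norms are denoted by $|\cdot|$, and $e_\theta$ are the unit vectors of $\mathbb C^\Theta$. The constants $c,C>0$ may change from line to line.

The signal may depend on $n$ unless it is said to be fixed. When it varies in $\mathcal P_d$, we let $\Theta$ contain all $d-1$ frequencies and allow zero coefficients. We then identify $s$ with $S$ and note that $\|S\|\asymp\|s\|$.

Let $\mathbf u,\mathbf X,\mathbf Y,\mathbf e$ be the operators on $\mathbb C^n$ whose $t$-th columns are $n^{-1/2}$ times $u_t,X_t,Y_t,\varepsilon_{t+1}$. Thus $\mathbf Y=S\mathbf u+\mathbf X$ and $\hat\Gamma=\mathbf Y\mathbf Y^*$. Put $\Omega=\mathbf Y^*\mathbf Y$.

Both estimators have the form $\hat\rho=Q\hat\Delta f(\hat\Gamma)$. For ridge, $Q=I$ and $f(x)=1/(x+\alpha)$. For principal components, $Q=\hat\Pi$ and $f(x)=x^{-1}\mathbf 1\{x\ge\hat\alpha\}$. Set
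$$\varphi(x)=xf(x),\qquad\Psi=I-\varphi(\Omega),\qquad\hat D=\mathbf u\Psi\mathbf u^*,\qquad\tilde D(\alpha)=\alpha\,\mathbf u(\Omega+\alpha)^{-1}\mathbf u^*.$$
For the ridge estimator $\hat D=\tilde D(\alpha)$. With $\mathcal U_n$ the discrete Fourier transform of $u_t$, let
$$A=SR-\hat\rho S,\qquad\hat\Lambda_n=\max_j\|A\,\mathcal U_n(\omega_j)\|^2,\qquad F_j=(I-e^{-\mathrm i\omega_j}\hat\rho)\mathcal Y_n(\omega_j),$$
$$\sigma_n^2=\frac1n\sum_{t=2}^n\|\hat\varepsilon_t-\varepsilon_t\|^2,\qquad\beta=\|S\|^2\delta,\qquad r=n^{-1/2}+(\delta N/n)^{1/2}.$$
The signal that remains after filtering is $Au_t$, and $\hat\Lambda_n\asymp n\|A\|^2$ by Lemma 2 below.

Our main tools are two propositions, proved in Section 5.3.

**Proposition 1.** *Suppose that $\sup_n\|S\|<\infty$.*

(i) *We have $\hat\rho=Q\rho\varphi(\hat\Gamma)+QBL+\Xi$, where $L:H\to\mathbb C^\Theta$, $\|LW^{-1}\|=O_P(\sqrt\delta)$ and $\|\Xi W^{-1}\|=O_P(\sqrt{N/n})$.*

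(ii) *We have $\|\hat D\|=O_P(\delta)$ and $A=QB\hat D+O_P\bigl((\alpha\|\hat D\|)^{1/2}+r\bigr)$.*

(iii) *For the ridge estimator, $A=SR\hat D+\rho\mathbf X\Psi\mathbf u^*+O_P(r)$.*

(iv) *Both $\max_j\|(\rho-\hat\rho)\mathcal X_n(\omega_j)\|$ and $\max_j\|F_j-\mathcal E_n(\omega_j)-e^{-\mathrm i\omega_j}A\,\mathcal U_n(\omega_j)\|$ are*
$$O_P(\sqrt{\beta N\log n})+o_P(\log^{-1/2}n).$$

(v) *We have $\sigma_n^2=O_P(\|A\|^2+\beta)+o_P(\log^{-2}n)$.*

**Proposition 2.** *Suppose that $\sup_n\|S\|<\infty$, and let $\zeta>0$.*

(a) *If $\beta N\log^2n\to0$ and $P(\hat\Lambda_n\le(\lambda_1-\zeta)\log n)\to1$, then $T_n-T_n^0\xrightarrow{P}0$.*

(b) *If $\beta+\|A\|=o_P(1)$, $\beta N\log n=o_P(\hat\Lambda_n)$ and $P(\hat\Lambda_n\ge(\lambda_1+\zeta)\log n)\to1$, then $T_n\xrightarrow{P}\infty$.*

These statements, and the arguments below, also apply along subsequences.

### 5.1 Proofs of main results

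*Proof of Theorem 1.* Here $A=0$ and $\beta=0$, so Proposition 2(a) applies. ∎

We record three consequences for a fixed signal. Since $\Gamma$ is injective, $\sqrt\alpha W\to0$ strongly. Hence $\alpha G\to0$, and $1/\delta=1+\lambda_{\min}(G)$ gives $\alpha=o(\delta)$. By Lemma 1(d), $\|(I-Q)B\|=O_P(\sqrt\alpha\|WB\|)=o_P(1)$. By Assumption 2, $(\delta N/n)^{1/2}=o(\delta+n^{-1/2})$. With Proposition 1(ii) we obtain
$$\alpha=o(\delta),\qquad A=B\hat D+o_P(\delta)+O_P(n^{-1/2}),\qquad\beta N\log n=o(\delta\sqrt n).\tag{5.1}$$

We also need a family of signals. Let $p=d-1$. Let $g_1,\dots,g_p$ be an orthonormal basis of the real $d$-periodic sequences with zero mean, for the inner product $d^{-1}\sum_{t=1}^dg(t)g'(t)$. The signal $\sum_ig_i(t)v_{k+i}$ corresponds to an isometry $Z_k$ of $\mathbb C^p$ onto $\operatorname{span}(v_{k+1},\dots,v_{k+p})$. We call a signal *finite* if its values lie in $\operatorname{span}(v_1,\dots,v_K)$ for some $K$. Finite signals are dense in $\mathcal P_d$.

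*Proof of Theorem 2.* As $\alpha\downarrow0$, $D(\alpha)$ decreases to a matrix $D_0\ge0$. Moreover,
$$|z|^2+\|WSz\|^2=\sup_y\{2\operatorname{Re}\langle z,y\rangle-\langle D(\alpha)y,y\rangle\}$$
increases to the same supremum with $D_0$ in place of $D(\alpha)$. That supremum is finite exactly when $z\in\operatorname{ran}D_0$. Therefore
$$\operatorname{ran}D_0=\mathcal N:=\{z:\sup_\alpha\|WSz\|<\infty\}=\{z:Sz\in\operatorname{ran}\Gamma^{1/2}\}.$$
In particular, $s$ is singular if and only if $\delta(\alpha)\to0$.

(a) By Lemma 1(c), with probability tending to one,
$$\Bigl|\varphi(x)-\frac x{x+\alpha}\Bigr|=\frac{|\alpha\varphi(x)-x(1-\varphi(x))|}{x+\alpha}\le\frac{C\alpha x}{(x+\alpha)^2}\le2C\Bigl(\frac{2\alpha}{x+2\alpha}-\frac\alpha{x+\alpha}\Bigr)$$
for all $x\ge0$. Hence $\|\hat D-\tilde D(\alpha)\|\le2C\|\tilde D(2\alpha)-\tilde D(\alpha)\|$. Both matrices on the right tend to $D_0$ in probability, by Lemma 1(a). Thus $A\xrightarrow{P}BD_0$ by (5.1).

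Suppose that $BD_0=0$. For $z\in\mathcal N$ we then have $SRz=\rho Sz$. Lemma 4(a) gives $\|WSRz\|\le\|WSz\|$, so $Rz\in\mathcal N$. The space $\mathcal N$ is nonzero and the eigenvalues of $R$ are distinct, so $\mathcal N$ contains some $e_\theta$. This gives $\rho s_\theta=e^{\mathrm i\theta}s_\theta$, which contradicts $\|\rho\|<1$.

So $BD_0\ne0$, and $\hat\Lambda_n\ge cn$ with probability tending to one. By Proposition 1(iv) the same holds for $\hat M_n$. Proposition 1(v) and Lemma 3 give $\hat\lambda_1=O_P(1)$. The sum in the definition of $T_n$ is at least $-\sqrt n\log n$, so $T_n\xrightarrow{P}\infty$.

(b) By (5.1), $\|A\|=O_P(\delta+n^{-1/2})$. Since $Ae_\theta=e^{\mathrm i\theta}s_\theta-\hat\rho s_\theta$, the first claim follows. The bound on $\hat M_n$ follows from Proposition 1(iv) and (5.1). If $\delta=o(\sqrt{\log n/n})$, then $\hat\Lambda_n=o_P(\log n)$, and $\beta N\log^2n\to0$ by Assumption 2. Now apply Proposition 2(a).

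(c) Use all $d-1$ frequencies. For each integer $m$, the set of signals with $\lambda_{\min}(G(\alpha))>m$ for some $\alpha>0$ is open. It is also dense. Indeed, if $S_0$ is finite, $\zeta>0$ and $k$ is large, then $S_0+\zeta Z_k$ has $G(\alpha)\ge\zeta^2(\gamma_k+\alpha)^{-1}I$. Every signal in the intersection of these sets is singular. ∎

*Proof of Theorem 3.* Since $B$ is injective, $\|BD\|\asymp\delta$, and Lemma 2 gives $\Lambda_n\asymp n\delta^2$. By Lemma 1(a), $\|\hat D-D\|=o_P(\delta)$. Hence (5.1) yields
$$\hat\Lambda_n^{1/2}=(1+o_P(1))\Lambda_n^{1/2}+O_P(1).$$
In the first case $\delta=O(\sqrt{\log n/n})$, so $\beta N\log^2n\to0$ and Proposition 2(a) applies. In the second case $\beta N\log n=o(\Lambda_n^{1/2})$ by (5.1). Since $\delta\to0$, Proposition 2(b) applies. ∎

*Proof of Theorem 4.* Assume (2.1). By Theorem 2(a) we may suppose that $s$ is singular, so $\delta\to0$. Let $z$ be a unit eigenvector of $\hat D$ for its largest eigenvalue $\hat\delta$. By Lemma 1(a), $\hat\delta=(1+o_P(1))\delta$. Proposition 1(iii) gives
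$$Az=y+O_P(r),\qquad y=\hat\delta SRz+\rho\mathbf X\Psi\mathbf u^*z.$$

We compare the two terms of $y$ after applying $W$. First, $\|WSRz\|^2\ge\lambda_{\min}(G)=1/\delta-1$. Second, $|\Psi\mathbf u^*z|^2\le\hat\delta$, because $0\le\Psi\le I$. Lemma 4 gives $\|W\rho W^{-1}\|\le\kappa<1$ and $\|W\mathbf X\|\le1+o_P(1)$. Consequently
$$\|y\|\ge\sqrt\alpha\,\|Wy\|\ge(1-\kappa-o_P(1))\sqrt{\alpha\delta}.$$

By (2.1) and $\alpha=o(\delta)$, we have $n\alpha\delta/\log n\to\infty$. By (2.1) and Assumption 2, $N\log n=o(n\alpha)$. It follows that $r=o(\sqrt{\alpha\delta})$ and $\beta N\log n=o(n\alpha\delta)$. Thus $\hat\Lambda_n\ge cn\alpha\delta$ with probability tending to one, and Proposition 2(b) gives $T_n\xrightarrow{P}\infty$.

For the converse, restrict $n$ to a subsequence on which $\psi_n:=(\alpha_n\sqrt{n/\log n})^{1/2}\to0$. Take $\zeta>0$ and a finite signal $S_0$ with values in $\operatorname{span}(v_1,\dots,v_K)$. Let $l_n$ be the least $l\ge K$ with $\gamma_l\le\alpha_n$. Then $l_n\to\infty$, and $\sup\{\psi_n:l_n\ge l\}$ decreases to zero as $l\to\infty$. We can therefore write this supremum as $\sum_{i\ge l}b_i^2$ for a square summable real sequence $b_i$. Put
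$$S=S_0+\zeta\sum_{l\ge K}b_lZ_{pl}.$$
The summands have orthogonal ranges, and $\Gamma+\alpha_n\le2\alpha_n$ on the range of $Z_{pl}$ for $l\ge l_n$. Hence $G(\alpha_n)\ge\zeta^2\psi_n(2\alpha_n)^{-1}I$, and
$$\delta(\alpha_n)\le2\zeta^{-2}\psi_n\sqrt{\log n/n}.$$
By Theorem 2(b) this signal is cancelled along the subsequence. Since $S_0$ and $\zeta$ were arbitrary, such signals are dense. ∎

*Proof of Theorem 5.* Fix $\zeta>0$ and a finite signal $S_0$ with values in $\operatorname{span}(v_1,\dots,v_K)$. Choose $l_n\ge K$ with $\gamma_{l_n}\le\min(\alpha_n,1/n)$. Put $Z=Z_{l_n}$ and $S_n'=S_0+\zeta Z$. We first show that
$$T_n-T_n^0\xrightarrow{P}0\quad\text{for every sequence of signals with }\|S-S_n'\|\le1/n.\tag{5.2}$$

Since $Z^*S_n'=\zeta I$, we have $\|WSz\|^2\ge|Z^*Sz|^2/(2\alpha)\ge c|z|^2/\alpha$ for large $n$. So $\delta=O(\alpha)$. Assumption 2 then gives $\beta N\log^2n\to0$ and $r=O(n^{-1/2})$.

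Let $\Pi$ be the projection onto $\operatorname{span}(v_1,\dots,v_K)\oplus\operatorname{ran}Z$. It commutes with $\Gamma'=\Gamma+S_n'S_n'^*$. For $x\in\operatorname{span}(v_1,\dots,v_K)$ and $y\in\mathbb C^p$,
$$\langle\Gamma'(x+Zy),x+Zy\rangle\ge\gamma_K\|x\|^2+|S_0^*x+\zeta y|^2\ge c_0(\|x\|^2+|y|^2),$$
where $c_0>0$ does not depend on $n$. Therefore
$$c_0\|(I-\hat\Pi)\Pi\|\le\|(I-\hat\Pi)\Gamma'\Pi\|\le\|\hat\Gamma-\Gamma'\|+\hat\alpha\|(I-\hat\Pi)\Pi\|.$$
Expanding $\hat\Gamma=(S\mathbf u+\mathbf X)(S\mathbf u+\mathbf X)^*$ and using Lemma 4 gives $\|\hat\Gamma-\Gamma'\|=O_P(n^{-1/2})$. Since $\hat\alpha=o_P(1)$, we conclude that $\|(I-\hat\Pi)\Pi\|=O_P(n^{-1/2})$.

Next, $\zeta\mathbf u=Z^*\mathbf Y-Z^*\mathbf X-Z^*(S-S_n')\mathbf u$ and $\mathbf Y\Psi=(I-\hat\Pi)\mathbf Y$. Also $E\|Z^*\mathbf X\|^2\le p\gamma_{l_n}\le p/n$. Hence
$$\zeta\|\mathbf u\Psi\|\le\|\Pi(I-\hat\Pi)\|\,\|\mathbf Y\|+\|Z^*\mathbf X\|+O(1/n)=O_P(n^{-1/2}).$$
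For this estimator $\Psi$ is a projection, so $\|\hat D\|=\|\mathbf u\Psi\|^2=O_P(1/n)$. Proposition 1(ii) gives $\|A\|=O_P(n^{-1/2})$, that is, $\hat\Lambda_n=O_P(1)$. Proposition 2(a) now proves (5.2).

Let $\pi_n(s)=E\min(1,|T_n-T_n^0|)$, computed under the signal $s$. Let $\mathcal O_m$ be the interior of
$$\{s\in\mathcal P_d:\pi_n(s)<1/m\text{ for some }n\ge m\}.$$
By (5.2), the supremum of $\pi_n$ over $\{\|S-S_n'\|\le1/n\}$ tends to zero. Hence $S_n'\in\mathcal O_m$ for large $n$. Since $\|S_n'-S_0\|=\zeta$, the open set $\mathcal O_m$ is dense. By Baire's theorem $\bigcap_m\mathcal O_m\setminus\{0\}$ is a dense $G_\delta$ set, and $\liminf_n\pi_n(s)=0$ on it. ∎

*Details for Example 2.* The map $S$ is a bijection of $\mathbb C^{d-1}$ onto the zero mean step functions on the grid $\{i/d\}$. If $Sz$ has jumps $J_1,\dots,J_d$ on the circle, its $l$-th Fourier coefficient is $(2\pi\mathrm il)^{-1}\sum_iJ_ie^{-2\pi\mathrm ili/d}$. Over any $d$ consecutive values of $l$, the squared moduli of these sums add up to $d\sum_i|J_i|^2\asymp|z|^2$. Thus
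$$\langle G(\alpha)z,z\rangle\asymp|z|^2\sum_{l\ge1}\frac{l^{-2}}{l^{-\nu}+\alpha}\asymp|z|^2\alpha^{-1+1/\nu}.$$
With $\alpha=k_n^{-\nu}$ we get $\delta\asymp k_n^{1-\nu}$. Theorem 2(b) gives cancellation when $k_n/k_n^*\to\infty$.

For detection, let $0<\zeta<1$. By Lemma 1(b), with probability tending to one,
$$\frac{\zeta\alpha}{x+\zeta\alpha}\le1-\varphi(x)+\frac{C\zeta\alpha}{x+\alpha}\quad\text{for all }x\ge0.$$
So $\hat D\ge\tilde D(\zeta\alpha)-C\zeta\tilde D(\alpha)$. Since $\delta(\zeta\alpha)\ge c\zeta^{1-1/\nu}\delta$, a small fixed $\zeta$ and Lemma 1(a) give $P(\|\hat D\|\ge c\delta)\to1$. Here $B=SR$ is injective. If $k_n/k_n^*\to0$, then $n\delta^2/\log n\to\infty$, and (5.1) and Proposition 2(b) apply.

Finally, for $s=0$ and $\rho=0$, Proposition 1(i) gives $\|\hat\rho\|=O_P(\sqrt{N/(n\alpha)})=O_P(\sqrt{k_n^{\nu+1}/n})$. ∎

### 5.2 The modified test

*Proof of Theorem 6.* Put $W_s=(\Gamma+\alpha+SS^*)^{-1/2}$ and $g=\|G\|$. By Lemma 1(b), $h_n$ lies within constant factors of $n^{-1}\max_j\|W_s\mathcal Y_n(\omega_j)\|^2$ with probability tending to one, uniformly in $s$. We have $\mathcal Y_n=S\,\mathcal U_n+\mathcal X_n$, and Lemma 4(d) gives
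$$n^{-1}\max_j\|W_s\mathcal X_n(\omega_j)\|^2\le n^{-1}\max_j\|W\mathcal X_n(\omega_j)\|^2=O_P(N\log n/n)=o_P(n^{-1/2}).$$
Together with Theorem 1, this proves (a).

Since $S^*W_s^2S=G(I+G)^{-1}$, Lemma 2 gives $n^{-1}\max_j\|W_sS\,\mathcal U_n(\omega_j)\|^2\ge cg/(1+g)$. So $P(h_n>n^{-1/2})\to1$ along any sequence of signals with $g\sqrt n\to\infty$. Passing to subsequences, we may therefore assume $g=O(n^{-1/2})$ in both (b) and (c).

Then $\|WS\|$ and $\|S\|$ are $O(n^{-1/4})$, and $\beta N\log^2n\to0$. Multiply the identity in Proposition 1(i) by $S=W^{-1}(WS)$ and use $\|B\|\le2\|S\|$. This gives
$$\hat\rho S=Q\rho\varphi(\hat\Gamma)S+O_P(n^{-1/4}\|S\|)+o_P(n^{-1/2}\log^{-3/2}n).\tag{5.3}$$

(b) We have $\|Q\rho\varphi(\hat\Gamma)\|\le\|\rho\|<1$ and $\|SR\|=\|S\|$. By (5.3), $\|A\|=o_P(1)$ and $\|A\|\ge(1-\|\rho\|-o_P(1))\|S\|$. Hence $\hat\Lambda_n/\log n\xrightarrow{P}\infty$, and Proposition 2(b) applies.

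(c) By (b) and a further passage to subsequences, we may assume $\|S\|=O(\sqrt{\log n/n})$. Lemma 1(d) and (3.1) give
$$\|\rho-Q\rho\varphi(\hat\Gamma)\|\le\|(I-Q)\rho\|+\|\rho(I-\varphi(\hat\Gamma))\|=O_P\bigl(\sqrt\alpha(\|W\rho\|+\|\rho W\|)\bigr)=o_P(1/\log n).$$
By (5.3), $\|(\rho-\hat\rho)S\|=o_P((n\log n)^{-1/2})$. With Proposition 1(iv), this yields $\max_j\|(\rho-\hat\rho)\mathcal Y_n(\omega_j)\|=o_P(\log^{-1/2}n)$.

Since $\max_j\|\mathcal Y_n(\omega_j)\|=O_P(\sqrt{\log n})$, the maxima in $T_n$ and $T_n^*$ are $O_P(\log n)$ and differ by $o_P(1)$. Proposition 1(v) gives $\sigma_n=o_P(1/\log n)$. Lemma 3 then shows that $T_n-T_n^*\xrightarrow{P}0$, which proves (c). ∎

### 5.3 Expansion of the fitted filter

*Proof of Proposition 1.* We work on the event of Lemma 1 and use Lemma 4 throughout. Write $f=f(\hat\Gamma)$.

(i) Since $Y_{t+1}=\rho Y_t+Bu_t+\varepsilon_{t+1}$,
$$\hat\Delta=\rho\hat\Gamma+B\mathbf u\mathbf Y^*+U,\qquad U=\mathbf e\mathbf Y^*-n^{-1}Y_{n+1}\otimes Y_n.$$
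This gives the decomposition with $L=\mathbf u\mathbf Y^*f$ and $\Xi=QUf$. Moreover $U=U_1S^*+U_2W^{-1}$, where
$$U_1=\mathbf e\mathbf u^*-n^{-1}Y_{n+1}\otimes u_n=O_P(n^{-1/2}),\qquad U_2=\mathbf e\mathbf X^*W-n^{-1}Y_{n+1}\otimes WX_n=O_P(\sqrt{N/n}).$$
The bound on $\Xi W^{-1}$ follows from Lemma 1(d).

For $z\in\mathbb C^\Theta$ put $x=L^*z=\mathbf Yf(\Omega)\mathbf u^*z$. By (5.6) below and Lemma 1(a, c),
$$\tfrac12\|W^{-1}x\|^2\le|\mathbf u^*z-\mathbf Y^*x|^2+\alpha\|x\|^2=\bigl\langle(\Psi^2+\alpha\varphi(\Omega)f(\Omega))\mathbf u^*z,\mathbf u^*z\bigr\rangle\le C\langle\tilde D(\alpha)z,z\rangle\le C\delta|z|^2.$$
This is the bound on $LW^{-1}$.

(ii), (iii) Lemma 1(a, c) gives $\|\hat D\|\le C\delta$. Put $\hat S=\mathbf Y\mathbf u^*$. Then $L^*=f\hat S$ and
$$\hat S-S=S(\mathbf u\mathbf u^*-I)+\mathbf X\mathbf u^*.\tag{5.4}$$
In particular, $\|\hat S-S\|=O_P(n^{-1/2})$. By (5.4) and Lemma 1(d),
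$$W^{-1}fS=W^{-1}L^*-W^{-1}f(\hat S-S)=O_P(\sqrt\delta+\sqrt{N/n}).$$
Since $N/n=o(n^{-1/2})$, it follows that $UfS=U_1S^*fS+U_2W^{-1}fS=O_P(r)$.

Next, $\|LS\|\le\|\mathbf u\|\,\|\mathbf Y^*f^{1/2}\|\,\|f^{1/2}S\|\le C$ and $\hat D=\mathbf u\mathbf u^*-L\hat S$. Using (5.4) and the bound on $LW^{-1}$, we get
$$I-LS=\hat D+(I-\mathbf u\mathbf u^*)+L(\hat S-S)=\hat D+O_P(r).$$
Also $(I-\varphi(\hat\Gamma))S=\mathbf Y\Psi\mathbf u^*+O_P(n^{-1/2})$. Combining these estimates,
$$SR-\hat\Delta fS=B(I-LS)+\rho(I-\varphi(\hat\Gamma))S-UfS=B\hat D+\rho\mathbf Y\Psi\mathbf u^*+O_P(r).\tag{5.5}$$
Since $\mathbf Y\Psi\mathbf u^*=S\hat D+\mathbf X\Psi\mathbf u^*$, this proves (iii).

By Lemma 1(c), $\|\mathbf Y\Psi\mathbf u^*\|^2=\|\mathbf u\Omega\Psi^2\mathbf u^*\|\le C\alpha\|\hat D\|$. Finally, $A=Q(SR-\hat\Delta fS)+(I-Q)SR$, where $I-Q$ is either $0$ or $I-\varphi(\hat\Gamma)$. This proves (ii).

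(iv) By (i), $\rho-\hat\rho=V-QBL$, where $V=(I-Q)\rho+Q\rho(I-\varphi(\hat\Gamma))-\Xi$. Write $(I-Q)\rho W^{-1}=(I-Q)W^{-1}(W\rho W^{-1})$. Lemma 1(d) and Assumption 2 then give
$$\|VW^{-1}\|=O_P(\sqrt\alpha+\sqrt{N/n})=o_P(N^{-1/2}\log^{-1}n),\qquad\|QBLW^{-1}\|=O_P(\sqrt\beta).$$
The first bound in (iv) follows from Lemma 4(d). For the second, take the discrete Fourier transform of
$$Y_{t+1}-\hat\rho Y_t=\varepsilon_{t+1}+Au_t+(\rho-\hat\rho)X_t.$$
At a Fourier frequency this yields
$$e^{\mathrm i\omega_j}(F_j-\mathcal E_n(\omega_j))=A\,\mathcal U_n(\omega_j)+(\rho-\hat\rho)\mathcal X_n(\omega_j)+n^{-1/2}(Y_1-Y_{n+1}-\varepsilon_1+\varepsilon_{n+1}).$$
The last term is $O_P(n^{-1/2})$ and does not depend on $j$.

(v) Let $\|\cdot\|_{\mathcal S}$ be the Hilbert–Schmidt norm. The same residual identity gives
$$\sigma_n\le|\Theta|^{1/2}\|A\|+\|QBL\mathbf X\|_{\mathcal S}+\|VW^{-1}\|\,\|W\mathbf X\|_{\mathcal S}.$$
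The operator $QBL\mathbf X$ has rank at most $|\Theta|$ and norm $O_P(\sqrt\beta)$. Since $E\|W\mathbf X\|_{\mathcal S}^2=N$, the last term is $o_P(1/\log n)$. ∎

*Proof of Proposition 2.* Let $J$ be the set of $j$ for which $\omega_j$ is within $n^{-1}\log^2n$ of $\Theta$. Then $|J|=O(\log^2n)$. Lemmas 2 and 4(d) give
$$\max_{j\notin J}\|A\,\mathcal U_n(\omega_j)\|\le C\hat\Lambda_n^{1/2}\log^{-2}n,\qquad\max_{j\in J}\|\mathcal E_n(\omega_j)\|=O_P(\sqrt{\log\log n}).$$

(a) By Assumption 1(iii), $M_n:=\max_j\|\mathcal E_n(\omega_j)\|^2=\lambda_1\log n+O_P(1)$. Proposition 1(iv) gives $\max_{j\notin J}\|F_j-\mathcal E_n(\omega_j)\|=o_P(\log^{-1/2}n)$. Outside $J$, the squared norms therefore differ by $o_P(1)$ uniformly.

On $J$, both squared norms are at most $(\lambda_1-\zeta/2)\log n$ with probability tending to one. Hence $\hat M_n-M_n=o_P(1)$. Since $\|A\|^2=O_P(\log n/n)$, Proposition 1(v) gives $\sigma_n=o_P(1/\log n)$. Lemma 3 completes the proof.

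(b) For large $n$ the maximum $\hat\Lambda_n$ is attained in $J$. By Proposition 1(iv), $\hat M_n\ge(1-o_P(1))\hat\Lambda_n$. Moreover $\sigma_n=o_P(1)$. Lemma 3 gives $T_n\ge(\zeta/\lambda_1-o_P(1))\log n$. ∎

### 5.4 Auxiliary lemmas

**Lemma 1.** *Fix $\Theta$. There are random variables $\eta_n=o_P(1)$, not depending on the signal, such that the following hold on the event $\{\eta_n\le1/4\}$ for all large $n$. The constants do not depend on the signal.*

(a) *$(1-\eta_n)D(\alpha)\le\tilde D(\alpha)\le(1+\eta_n)D(\alpha)$. The same holds, with another $\eta_n$, when $\alpha$ is replaced by a fixed positive multiple.*

(b) *$\frac12(\Gamma+\alpha+SS^*)\le\hat\Gamma+\alpha\le2(\Gamma+\alpha+SS^*)$ and $\alpha/C\le\hat\alpha\le C\alpha$.*

(c) *For $x\ge0$ we have $0\le\varphi(x)\le1$, $f(x)\le C/(x+\alpha)$ and $1-\varphi(x)\le C\alpha/(x+\alpha)$.*

(d) *$\|f(\hat\Gamma)^{1/2}W^{-1}\|+\|f(\hat\Gamma)^{1/2}S\|\le C$ and $\|(I-\varphi(\hat\Gamma))W^{-1}\|+\|(I-Q)W^{-1}\|\le C\sqrt\alpha$.*

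*Proof.* Put
$$\eta_n=\|\mathbf u\mathbf u^*-I\|+\|W\mathbf X\mathbf u^*\|+\|W(\mathbf X\mathbf X^*-\Gamma)W\|.$$
This is $o_P(1)$ by Lemma 4 and Assumption 2. Expanding the square shows that, for all $y\in\mathbb C^\Theta$ and $x\in H$,
$$\Bigl|\,|\mathbf u^*y+\mathbf X^*x|^2+\alpha\|x\|^2-|y|^2-\|W^{-1}x\|^2\Bigr|\le\eta_n\bigl(|y|^2+\|W^{-1}x\|^2\bigr).\tag{5.6}$$

The formula for the minimal value in ridge regression gives
$$\langle\tilde D(\alpha)z,z\rangle=\min_x\{|\mathbf u^*z-\mathbf Y^*x|^2+\alpha\|x\|^2\},\qquad\langle Dz,z\rangle=\min_x\{|z-S^*x|^2+\|W^{-1}x\|^2\}.$$
Since $\mathbf u^*z-\mathbf Y^*x=\mathbf u^*(z-S^*x)-\mathbf X^*x$, part (a) follows from (5.6). Multiplying $\alpha$ by a constant changes $N$ by at most a constant factor.

Taking $y=S^*x$ in (5.6) shows that $\hat\Gamma+\alpha$ lies between $(1\pm\eta_n)(\Gamma+\alpha+SS^*)$. The $k$-th eigenvalue of $\Gamma+SS^*$ lies between $\gamma_k$ and $\gamma_{k-|\Theta|}$. When $\hat\alpha$ is random, the min–max principle and $\inf_k\gamma_{k+1}/\gamma_k>0$ therefore give its bounds. This proves (b), and (c) follows.

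By (b), the operators $(\hat\Gamma+\alpha)^{-1/2}W^{-1}$ and $(\hat\Gamma+\alpha)^{-1/2}S$ have norm at most $\sqrt2$. Together with (c), this gives (d). ∎

**Lemma 2.** *We have $|\mathcal U_n(\omega)|\le C\min\{\sqrt n,(\sqrt n\operatorname{dist}(\omega,\Theta))^{-1}\}$, with distance measured on the circle. If $K:\mathbb C^\Theta\to H$ satisfies $\|Ke_\theta\|=\|Ke_{2\pi-\theta}\|$ for all $\theta$, then*
$$c\sqrt n\|K\|\le\max_j\|K\,\mathcal U_n(\omega_j)\|\le C\sqrt n\|K\|$$
*for $n\ge n_0$, where $c$, $C$ and $n_0$ depend only on $\Theta$.*

The symmetry condition holds for $A$, $BD$ and $W_sS$, because the signal and all operators on $H$ involved are real.

*Proof.* The coordinates of $\mathcal U_n(\omega)$ are geometric sums, which gives the upper bounds. Choose $\theta\le\pi$ maximizing $\|Ke_\theta\|$, and $j\le q$ with $|\omega_j-\theta|\le\pi/n$. The coordinate of $\mathcal U_n(\omega_j)$ at $\theta$ has modulus at least $2\sqrt n/\pi$. The other coordinates are $O(n^{-1/2})$. ∎

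**Lemma 3.** *We have $|\hat\lambda_1-\lambda_1|=O_P(\sigma_n+\sigma_n^2+n^{-1/2})$. If $\sigma_n=o_P(1)$, the sum in the definition of $T_n$ converges in probability to $\sum_{k\ge2}\log(1-\lambda_k/\lambda_1)$.*

*Proof.* By the Cauchy–Schwarz inequality, the residual covariance operator is within $O_P(\sigma_n+\sigma_n^2)$ of $(n-1)^{-1}\sum_{t=2}^n\varepsilon_t\otimes\varepsilon_t$ in trace norm. The latter is within $O_P(n^{-1/2})$ of $\Sigma$ in operator norm, because $E\|\varepsilon_0\|^4<\infty$. This gives the first claim.

That average also converges to $\Sigma$ in trace norm, by the law of large numbers in a separable Banach space. If $\sigma_n=o_P(1)$, the Lidskii–Mirsky inequality therefore gives $\sum_k|\hat\lambda_k-\lambda_k|=o_P(1)$. The second claim follows because $\log(1-x)$ is Lipschitz on $[0,(1+\lambda_2/\lambda_1)/2]$. ∎

## Appendix: Moment bounds for the noise

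**Lemma 4.** *The following bounds hold.*

(a) *$\|W\rho W^{-1}\|\le\kappa$ for some $\kappa<1$ not depending on $\alpha$.*

(b) *$\|\mathbf u\mathbf u^*-I\|=O(1/n)$, $\|\mathbf X\mathbf u^*\|+\|\mathbf e\mathbf u^*\|=O_P(n^{-1/2})$ and $\|W\mathbf X\mathbf u^*\|+\|\mathbf e\mathbf X^*W\|=O_P(\sqrt{N/n})$.*

(c) *$\|\mathbf X\mathbf X^*-\Gamma\|=O_P(n^{-1/2})$ and $\|W(\mathbf X\mathbf X^*-\Gamma)W\|=O_P(N/\sqrt n)$.*

(d) *$\max_j\|\mathcal X_n(\omega_j)\|^2=O_P(\log n)$ and $\max_j\|W\mathcal X_n(\omega_j)\|^2=O_P(N\log n)$. For nonempty deterministic sets $J$, $\max_{j\in J}\|\mathcal E_n(\omega_j)\|^2=O_P(\log(2|J|))$.*

*Proof.* (a) By Assumption 1(i), $\rho\Gamma\rho^*=\Gamma-\Sigma\le(1-1/C)\Gamma$. With $\kappa^2=\max(1-1/C,\|\rho\|^2)$ we get $\rho(\Gamma+\alpha)\rho^*\le\kappa^2(\Gamma+\alpha)$, which is (a).

In the remaining parts we prove the bounds involving $W$. The others follow in the same way with $I$ in place of $W$. Put $\rho_\alpha=W\rho W^{-1}$ and
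$$\xi_t=WX_t=\sum_{l\ge0}\rho_\alpha^lW\varepsilon_{t-l}.\tag{A.1}$$
We have $E\|W\varepsilon_0\|^2\le E\|\xi_0\|^2=N$. Expanding in the basis $\{v_k\}$ and using Assumption 1(ii) with the Cauchy–Schwarz inequality gives $E\|W\varepsilon_0\|^4\le CN^2$. Hence $E\|\xi_0\|^4\le CN^2$ by (A.1).

(b) The off-diagonal entries of $\mathbf u\mathbf u^*$ are bounded geometric sums divided by $n$, and the diagonal entries equal one. By (A.1) and Minkowski's inequality, $E\|n^{-1}\sum_t\xi_te^{-\mathrm i\theta t}\|^2\le CN/n$, which bounds $W\mathbf X\mathbf u^*$. The operator $\mathbf e\mathbf X^*W=n^{-1}\sum_t\varepsilon_{t+1}\otimes\xi_t$ is an average of martingale differences. Its expected squared Hilbert–Schmidt norm is $N\operatorname{tr}(\Sigma)/n$.

(c) Let $K=W(\mathbf X\mathbf X^*-\Gamma)W$, and let $E_{t-1}$ denote expectation given the innovations up to time $t-1$. Then
$$K-\rho_\alpha K\rho_\alpha^*=\frac1n\sum_{t=1}^n\bigl(\xi_t\otimes\xi_t-E_{t-1}[\xi_t\otimes\xi_t]\bigr)+\frac1n\rho_\alpha(\xi_0\otimes\xi_0-\xi_n\otimes\xi_n)\rho_\alpha^*.$$
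The right side has expected squared Hilbert–Schmidt norm $O(N^2/n)$. The left side has norm at least $(1-\kappa^2)\|K\|$.

(d) For independent random signs $\tau_t$ and fixed $x_t\in H$, Theorem 3.5 of Pinelis [14] gives
$$P\Bigl(\Bigl\|\sum_t\tau_tx_t\Bigr\|\ge y\Bigr)\le2\exp\Bigl(-\frac{y^2}{2\sum_t\|x_t\|^2}\Bigr).$$
Let $w_t$ be iid centered elements of $H$. Symmetrize, apply this bound conditionally on the $w_t$, take a union bound and integrate. The result is
$$E\max_{j\in J}\Bigl\|n^{-1/2}\sum_{t=1}^nw_te^{-\mathrm it\omega_j}\Bigr\|^2\le C\log(2|J|)\,E\|w_1\|^2.$$
The choice $w_t=\varepsilon_t$ gives the bound for $\mathcal E_n$. The choice $w_t=W\varepsilon_{t-l}$, followed by Minkowski's inequality in (A.1), gives the bound for $W\mathcal X_n$. ∎
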